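\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bra}[1]{\langle #1 \vert}
\newcommand{\ket}[1]{\vert #1 \rangle}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qc}{\mathsf{Q}}
\newcommand{\Rc}{\mathsf{R}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The quantum matrix-vector complexity of\\ similarity-invariant problems over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
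\maketitle

\begin{abstract}
We consider algorithms that access an $n\times n$ matrix over a finite field through matrix-vector products. For every problem whose promise and answer are invariant under similarity, we show that the bounded-error quantum and randomized query complexities agree up to an absolute constant factor. Both are $\Theta(\Delta)$, where $\Delta$ is the least $k$ such that the leading invariant factors of total degree at most $k$ determine the answer. Thus a single classical Krylov algorithm is optimal, up to a constant factor, for all such problems. Invariance under orthogonal changes of basis alone does not suffice. Over every finite field of odd order, we give a total function with that symmetry that can be computed with $8$ quantum queries but requires $\Omega(n)$ classical queries, even if the classical algorithm may multiply on both sides.
\end{abstract}

\section{Introduction}\label{sec:intro}

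Many questions about a square matrix are really questions about the linear operator it represents. The rank, the trace, the determinant, the minimal polynomial, and the Jordan structure of $M$ are all unchanged when $M$ is replaced by $g^{-1}Mg$. Over finite fields, such invariants are often computed by Krylov methods, which use $M$ only through the map $x\mapsto Mx$ \cite{Wie86,Ebe00}. This leads to the \emph{matrix-vector model} \cite{SWYZ19}, where the cost of an algorithm is the number of products it requests.

Childs, Hung, and Li \cite{CHL21} investigated quantum algorithms in this model. For $n\times n$ matrices over a finite field, they proved $\Omega(n)$ lower bounds for the trace, the determinant, rank testing, and linear systems. The bound for deciding singularity is due to van Apeldoorn and Gribling \cite{vAG18}. These proofs are specific to the problem at hand. The trace bound uses the coset identification framework of Copeland and Pommersheim \cite{CP21}, which applies because the trace is additive. The others reduce to a univariate polynomial in the size of the kernel, following Koiran, Nesme, and Portier \cite{KNP07}. Reference \cite{CHL21} also shows that a quantum query to $M$ simulates a query to $M^\top$, and derives exponential speedups from this fact. Those speedups disappear if the classical algorithm can multiply by $M^\top$ as well, and the authors ask which other problems over finite fields have a quantum advantage.

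Subsequent work by Childs \cite{Chi26} and by Augustino et al.\ \cite{ACF26} gives linear or nearly linear quantum lower bounds for particular problems over the reals, including the determinant. For \emph{classical} algorithms over the reals, reductions from arbitrary algorithms to block Krylov methods have led to several tight or nearly tight bounds \cite{CDLLN23,BN23,DEM26}.

In the standard query model, general theorems explain the absence of large speedups in terms of symmetry. Aaronson and Ambainis \cite{AA14} and Chailloux \cite{Cha19} showed that permutation-invariant problems have at most a polynomial speedup, and Ben-David et al.\ \cite{BCG20} extended this to properties of graphs given by adjacency matrices. Change of basis is the corresponding symmetry in linear algebra. We show that in the matrix-vector model over a finite field, it limits the speedup to a constant factor.

\paragraph{Contributions.}
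Let $f_1,f_2,\ldots$ be the invariant factors of $M\in\F_q^{n\times n}$, ordered so that $f_{i+1}$ divides $f_i$. In particular, $f_1$ is the minimal polynomial. The \emph{$k$-prefix} of $M$ is the longest list $(f_1,\ldots,f_j)$ of nonconstant invariant factors whose total degree is at most $k$; it may be empty. A \emph{similarity-invariant problem} is a function $\varphi$ that is defined on a union of similarity classes in $\F_q^{n\times n}$ and is constant on each class. Let $\Delta(\varphi)$ be the least $k\ge 0$ such that the $k$-prefix determines $\varphi$ on its domain.

Our main result (Theorem~\ref{thm:main}) is that for every $q$, every $n$, and every such problem, the bounded-error quantum and randomized matrix-vector query complexities satisfy
\begin{align}
  10^{-6}\,\Delta(\varphi)\;\le\;\Qc(\varphi)\;\le\;\Rc(\varphi)\;\le\;7\,\Delta(\varphi).
\end{align}
We have not tried to optimize the constants. The upper bound uses standard Krylov techniques, and the lower bound is the main contribution. It has the following consequences.
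\begin{itemize}[noitemsep]
\item Finding the quantum query complexity of a similarity-invariant problem reduces to a question about canonical forms. Table~\ref{tab:main} gives examples, which include the square-matrix bounds for trace, determinant, and rank of \cite{CHL21,vAG18} with weaker constants.
\item On a random conjugate of any matrix, a $t$-query quantum algorithm can be simulated to total variation distance $1/10$ with $O(t)$ classical queries (Corollary~\ref{cor:simulation}).
\item For \emph{each} similarity class of invertible matrices, solving linear systems takes $\Omega(d)-1$ quantum queries, where $d$ is the degree of the minimal polynomial. Classically, $d-1$ queries suffice (Corollary~\ref{cor:systems}).
\end{itemize}

\begin{table}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Problem & Promise & $\Delta$\\
\hline
Any nonconstant function of the characteristic polynomial & none & $n$\\
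Rank at most $r$ or rank $n$, for $0\le r<n$ & one of these holds & $r+1$\\
Minimal polynomial & degree at most $d$ & $d$\\
Deciding whether $M^d=0$ & none & $d$\\
Diagonalizability over $\F_q$ & none & $\min\{n,q\}$\\
Parity of the rank & $M^2=M$ & between $n-2$ and $n$\\
\hline
\end{tabular}
\caption{Examples for $M\in\F_q^{n\times n}$, where $n\ge2$ and $1\le d\le n$ (Corollary~\ref{cor:examples}). In each case the quantum and randomized query complexities are $\Theta(\Delta)$, uniformly in $q$.}
\label{tab:main}
\end{table}

We also show that a smaller symmetry group permits an unbounded speedup. For odd $q$, consider deciding whether $M$ is a \emph{symmetric} projection of even rank. This total function is invariant under orthogonal conjugation. It can be computed with $8$ quantum queries, whereas a classical algorithm needs $\Omega(n)$ queries even with access to both $M$ and $M^\top$ (Theorem~\ref{thm:separation}). This answers the question of \cite{CHL21} with a speedup that does not come from transposition. By the last row of Table~\ref{tab:main}, the speedup is lost if the projection need not be symmetric.

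Technically, our lower bound is a multivariate form of the polynomial method \cite{BBC01}, in which a matrix is viewed as a module over a polynomial ring and the monomials are normalized homomorphism counts. The difficulty is that the points needed for interpolation may not exist in dimension $n$. For example, if $p$ is irreducible of degree $d>1$ and $Mp(M)=0$, then the nullity of $M$ is congruent to $n$ modulo $d$, so it cannot be changed in steps of one. We overcome this by transferring the \emph{algorithm} to other dimensions. After symmetrization, each of its steps is a combination of operators associated with linear relations. We prove that the norm of such a combination is almost independent of the dimension, once the dimension exceeds a constant multiple of the number of queries. The algebra of linear relations is known from Knop's interpolation of the representation categories of $\GL_n(\F_q)$ \cite{Kno07}, and commutant algebras have been used by Foxman et al.\ to simulate random group oracles \cite{FLM26}. We prove the facts about this algebra that we need.

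\paragraph{Open questions.}
\begin{itemize}[noitemsep]
\item What is the largest asymptotic ratio $\Rc(\varphi)/\Qc(\varphi)$ for similarity-invariant problems? The $\lceil n/2\rceil$-query algorithm for the trace over $\F_2$ \cite{CHL21} suggests comparing it with $2$.
\item Which speedups are possible for tuples of matrices under simultaneous similarity?
\item Is there a characterization for orthogonally invariant problems, and does Theorem~\ref{thm:separation} have an analog in characteristic $2$?
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model and notation. Section~\ref{sec:transfer} transfers quantum algorithms between dimensions. Section~\ref{sec:similarity} proves the characterization and its consequences. Section~\ref{sec:orthogonal} presents the speedup for symmetric projections.

\section{Preliminaries}\label{sec:prelim}

\subsection{The query model}

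Throughout, $\F=\F_q$ and $E=\F^n$. For a finite set $X$, let $\CC[X]$ be the Hilbert space with orthonormal basis $X$. A quantum query to $M\in\F^{n\times n}$ is the unitary $O_M\ket{x,y}=\ket{x,y+Mx}$ on $\CC[E^2]$. A $t$-query algorithm accepts with probability
\begin{align}\label{eq:algorithm}
  \bigl\|U_tO_MU_{t-1}\cdots O_MU_0\ket{0,0}\ket{w}\bigr\|^2,
\end{align}
where $\ket w$ is a unit vector in a finite-dimensional workspace $\mathcal W$ and the $U_i$ are contractions independent of $M$. (The accepting projector is included in $U_t$.) Inverse and controlled queries each cost one ordinary query. So do queries to $M^\top$ and phase queries $\ket{x,y}\mapsto\omega(y^\top Mx)\ket{x,y}$, where $\omega$ is a fixed nontrivial additive character of $\F$ \cite{CHL21}.

We write $\Qc(\varphi)$ and $\Rc(\varphi)$ for the least numbers of quantum and classical queries that compute $\varphi$ with error at most $1/3$ on every input in its domain. Unless stated otherwise, classical queries return only $Mx$. For a given quantum algorithm, $P(M)$ denotes its acceptance probability on $g^{-1}Mg$ for uniformly random $g\in\GL(E)$.

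\subsection{Modules and homomorphism counts}

Let $\Lambda=\F[\xi]$. By a \emph{module} we mean a finite $\Lambda$-module, and dimensions are over $\F$. A matrix $M$ defines a module $V_M$ by letting $\xi$ act on $E$ as $M$. Similar matrices correspond to isomorphic modules. Every module has the form $V\cong\bigoplus_i\Lambda/f_i$ with monic $f_i$ satisfying $f_{i+1}\mid f_i$, where $f_i=1$ for large $i$. Prefixes of modules are defined as for matrices, and we put
\begin{align}
  a_r(V)=\deg f_1+\cdots+\deg f_r .
\end{align}
The minimum number of generators of $V$, denoted $\gen V$, is the number of nonconstant $f_i$. The $i$th invariant factor of a submodule or quotient of $V$ divides $f_i$. See \cite[Chapter II]{Mac95} for background.

For a monic irreducible $p$, let $|p|=q^{\deg p}$. For $b\ge1$, let $h_{p,b}(V)$ be the number of summands $\Lambda/p^{b'}$ with $b'\ge b$ in the primary decomposition of $V$. Then
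\begin{align}
  \dim V=\sum_{p,b}h_{p,b}(V)\deg p,\qquad
  a_r(V)=\sum_{p,b}\min\{h_{p,b}(V),r\}\deg p,\qquad
  \gen V=\max_{p,b}h_{p,b}(V).
\end{align}
Let $\hom(C,V)$ be the number of module homomorphisms from $C$ to $V$. Since $\hom(\Lambda/p^a,\Lambda/p^b)=|p|^{\min\{a,b\}}$, we have
\begin{align}\label{eq:monomial}
  m_{C,e}(V)\coloneqq|V|^{-e}\hom(C,V)=\prod_{p,b}|p|^{-(e-h_{p,b}(C))\,h_{p,b}(V)}.
\end{align}
We call $m_{C,e}$ a \emph{monomial} of \emph{exponent} $e$. It satisfies $m_{C,e}(V\oplus V')=m_{C,e}(V)\,m_{C,e}(V')$, and it is at most $1$ on all modules if and only if $e\ge\gen C$.

\begin{definition}
For a positive integer $K$, let $\mathcal P_K$ be the complex span of the monomials $m_{C,e}$ with $\dim C\le K$, $e\in\frac12\Z$, and $\gen C\le e\le K$.
\end{definition}

We use M\"obius inversion in two lattices \cite[Chapter 3]{Sta12}. For subspaces $S\subseteq S'$ with $\dim(S'/S)=a$, the M\"obius function is $\mu(S,S')=(-1)^aq^{\binom a2}$. For submodules $D'\subseteq D$, it vanishes unless $D/D'\cong\bigoplus_p(\Lambda/p)^{r_p}$ for some integers $r_p$, in which case $|\mu(D',D)|=\prod_p|p|^{\binom{r_p}2}$.

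\subsection{Polynomials bounded on a geometric progression}

As in \cite{KNP07,vAG18,CHL21}, we use the rigidity of polynomials that are bounded at powers of $q$. The following form is convenient.

\begin{lemma}\label{lem:interpolation}
If a complex polynomial of degree at most $d$ has modulus at most $B$ at $1,q,\ldots,q^d$, then each of its coefficients has modulus at most $100B$.
\end{lemma}

\begin{proof}
The moduli of the coefficients of the Lagrange polynomial for the node $q^j$ sum to
\begin{align}
  \prod_{i\ne j}\frac{1+q^i}{|q^j-q^i|}
  \le q^{-j(j+1)/2}\,\frac{\prod_{i\ge0}(1+q^{-i})}{\prod_{i\ge1}(1-q^{-i})^2}
  \le 58\cdot2^{-j(j+1)/2}.
\end{align}
The sum of these bounds over $j\ge0$ is less than $100$.
\end{proof}

\section{Transferring algorithms between dimensions}\label{sec:transfer}

The goal of this section is to approximate $P$ by a function in $\mathcal P_{O(t)}$ that is bounded on modules of \emph{every} sufficiently large dimension. Fix a $t$-query algorithm with $t\ge1$, and set
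\begin{align}\label{eq:parameters}
  \ell=4t+6,\qquad N=2\ell,\qquad K=24N,\qquad \eta=2q^{-N}.
\end{align}
Note that $480\le K\le480t$.

\subsection{An equivariant normal form}

\begin{lemma}\label{lem:normal}
There are a finite-dimensional Hilbert space $\mathcal Z$, a unit vector $\ket\zeta\in\mathcal Z$, and contractions $X_0,\ldots,X_t$ on $\CC[E^\ell]\otimes\mathcal Z$ that commute with the action of $\GL(E)$ on $\CC[E^\ell]$, such that for all $M$,
\begin{align}
  P(M)=\bigl\|X_tO_MX_{t-1}\cdots O_MX_0\ket0\ket\zeta\bigr\|^2.
\end{align}
Here $O_M$ acts on the first two copies of $E$.
\end{lemma}

\begin{proof}
Let $G=\GL(E)$, and let $\rho$ be its permutation representation on $\mathcal Q=\CC[E^2]$, so that $\rho(g)^{-1}O_M\rho(g)=O_{g^{-1}Mg}$. We begin with the standard symmetrization. Let $G$ act on $\mathcal R=\mathcal W\otimes\CC[G]$ by left multiplication on the second factor, and define
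\begin{align}
  \bar U_i=\sum_{g\in G}\rho(g)U_i\rho(g)^{-1}\otimes\ket g\bra g,\qquad
  \ket{\mathrm{in}}=|G|^{-1/2}\sum_{g\in G}\ket{0,0}\ket w\ket g .
\end{align}
The contractions $\bar U_i$ commute with $G$, and $\ket{\mathrm{in}}$ is invariant. Using them in \eqref{eq:algorithm} gives $P(M)$.

Let $\mathcal R_j$ be the sum of those isotypic components of $\mathcal R$ whose types occur in $\CC[E^j]$. These spaces increase with $j$, since $\CC[E]$ contains the trivial representation. Suppose $\bar U_i$ has a nonzero block from $\mathcal Q\otimes\sigma$ to $\mathcal Q\otimes\sigma'$, where $\sigma,\sigma'\subseteq\mathcal R$ are irreducible. Then $\sigma'$ occurs in $\mathcal Q^*\otimes\mathcal Q\otimes\sigma\cong\CC[E^4]\otimes\sigma$. Hence $\bar U_i$ maps $\mathcal Q\otimes\mathcal R_j$ into $\mathcal Q\otimes\mathcal R_{j+4}$. Queries preserve $\mathcal Q\otimes\mathcal R_j$, and $\ket{\mathrm{in}}\in\mathcal Q\otimes\mathcal R_0$. The state therefore never leaves $\mathcal Q\otimes\mathcal R_{4t+4}$.

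For large enough $\mathcal Z$, there is an equivariant isometry $\iota\colon\mathcal R_{4t+4}\to\CC[E^{4t+4}]\otimes\mathcal Z$. Extend it by zero to $\mathcal R$ and tensor it with the identity on $\mathcal Q$. Take $X_i=\iota\bar U_i\iota^\dagger$ for $i\ge1$, and $X_0=\iota\bar U_0\ket{\mathrm{in}}\bra0\bra\zeta$ for any unit vector $\ket\zeta$.
\end{proof}

\subsection{Linear relations}

A \emph{relation} on $\F^\ell$ is a subspace $L\subseteq\F^\ell\oplus\F^\ell$. For a subspace $S\subseteq\F^\ell$, write $L(S)=\{v:(u,v)\in L\text{ for some }u\in S\}$. Let $L^*$ be the reversed relation, and put $\im L=L(\F^\ell)$, $\dom L=L^*(\F^\ell)$, and $\ker L=L^*(0)$. Then $L$ induces an isomorphism $\dom L/\ker L\to\im L/L(0)$.

For a finite-dimensional $\F$-vector space $V$, regard $L\otimes V$ as a subspace of $V^\ell\oplus V^\ell$ and define
\begin{align}
  T_L^V=|V|^{-(\dim\ker L+\dim L(0))/2}\sum_{(u,v)\in L\otimes V}\ket v\bra u .
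\end{align}
This is a partial isometry. It takes the uniform superposition over each coset of $\ker L\otimes V$ in $\dom L\otimes V$ to the uniform superposition over the corresponding coset of $L(0)\otimes V$.

The operators $T_L^V$ span the commutant of $\GL(V)$ on $\CC[V^\ell]$. Indeed, the orbit of a tuple $(u,v)\in V^{2\ell}$ is determined by the linear dependencies among its entries, or equivalently by the smallest $L$ with $(u,v)\in L\otimes V$. By M\"obius inversion, the indicators of the sets $L\otimes V$ span the invariant functions. Thus each contraction from Lemma~\ref{lem:normal} can be written as $X=\sum_LT_L^E\otimes u_L$ with operators $u_L$ on $\mathcal Z$. We fix such an expansion and define
\begin{align}
  X^V=\sum_LT_L^V\otimes u_L .
\end{align}

To compare different $V$, we work on a space that does not depend on $V$. Extend each relation to $\F^N=\F^\ell\oplus\F^\ell$ by taking its direct sum with the identity relation on the last $\ell$ coordinates. This replaces $T_L^V$ by $T_L^V\otimes I$. Let $\mathcal S$ be the Hilbert space with an orthonormal basis $\ket S$ indexed by subspaces $S\subseteq\F^N$. Let $J_V\colon\mathcal S\to\CC[V^N]$ send $\ket S$ to the normalized uniform superposition over $S\otimes V$. For $z\in\CC$, define
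\begin{align}
  \tau_L(z)\ket S=z^{\delta_L(S)}\ket{L(S)},\qquad
  \delta_L(S)=\dim\frac{S}{S\cap\dom L}+\dim\frac{\ker L}{S\cap\ker L},
\end{align}
with $0^0=1$, and put $X(z)=\sum_L\tau_L(z)\otimes u_L$.

Each element of $L(S)\otimes V$ is related to $|V|^{\dim(S\cap\ker L)}$ elements of $S\otimes V$. Also, $\dim L(S)=\dim(S\cap\dom L)-\dim(S\cap\ker L)+\dim L(0)$. Collecting the normalizations gives
\begin{align}\label{eq:intertwine}
  (T_L^V\otimes I)\,J_V=J_V\,\tau_L(z_V),\qquad z_V\coloneqq|V|^{-1/2}.
\end{align}

Call two subspaces adjacent if one is a hyperplane of the other. The resulting graph distance is $d(S,S')=\dim S+\dim S'-2\dim(S\cap S')$. A subspace of dimension $s$ has at most $(q^s-1)+(q^{N-s}-1)\le q^N-1$ neighbors, so a ball of radius $\delta$ contains at most $q^{N\delta}$ subspaces.

The next lemma is the key estimate. It bounds the dependence on $z$ by an operator norm, with no reference to the sizes of the individual coefficients $u_L$.

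\begin{lemma}\label{lem:stability}
For any operators $u_L$ and any complex $z$ with $|z|\le q^{-6N}$, we have $\|X(z)-X(0)\|\le\eta\|X(0)\|$.
\end{lemma}

\begin{proof}
Say that $S$ is \emph{compatible} with $L$ if $\delta_L(S)=0$, that is, if $\ker L\subseteq S\subseteq\dom L$. The map $S\mapsto L(S)$ is a bijection from the interval $[\ker L,\dom L]$ to the interval $[L(0),\im L]$. It preserves inclusions and differences of dimensions, and its inverse is given by $L^*$. Let $\pi_L$ act on the Hilbert space whose basis consists of chains $S_1\subseteq S_2\subseteq S_3$ of subspaces of $\F^N$, as follows. It applies $L$ to each member of the chain if all three are compatible with $L$, and it gives zero otherwise. We first prove that
\begin{align}\label{eq:flags}
  \Bigl\|\sum_L\pi_L\otimes u_L\Bigr\|\le\|X(0)\|.
\end{align}

If the intervals $[\ker L,\dom L]$ and $[L'(0),\im L']$ are disjoint, then $\tau_L(0)\tau_{L'}(0)=0$. Otherwise $L'^*$ maps their intersection onto $[\ker LL',\dom LL']$, where $LL'$ is the composite relation, and so $\tau_L(0)\tau_{L'}(0)=\tau_{LL'}(0)$. Also $\tau_L(0)^\dagger=\tau_{L^*}(0)$. The operators $\pi_L$ obey the same rules for the same reasons.

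Moreover, the $\tau_L(0)$ are linearly independent as $L$ ranges over the relations on $\F^\ell$. To see this, take a nontrivial linear combination, and choose $L$ in its support with $\dim(\dom L/\ker L)$ as large as possible. With domains and kernels taken in $\F^\ell$, let
\begin{align}
  S=\{(u,u'):u,u'\in\dom L,\ u-u'\in\ker L\}\subseteq\F^N .
\end{align}
This subspace is compatible with the extension of $L'$ exactly when $\ker L'\subseteq\ker L$ and $\dom L\subseteq\dom L'$. For $L'$ in the support, both inclusions must then be equalities, and the image of $S$ is $\{(v,u):(u,v)\in L'\}$. Distinct $L'$ give distinct images, so the combination does not annihilate $\ket S$.

Consequently $\tau_L(0)\mapsto\pi_L$ defines a $*$-homomorphism on a finite-dimensional $C^*$-algebra. Such a map is completely contractive, which proves \eqref{eq:flags}.

Next we factor the coefficient of $z^\delta$ in $\tau_L(z)$ through $\pi_L$. Define
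\begin{align}
  A_\delta\ket S=\sum\mu(S_0,S_1)\,\mu(S_2,S')\,\ket{S_2,\;S',\;S_1+S'},
\end{align}
where the sum is over all $S_0,S_1,S_2,S'$ satisfying
\begin{align}
  S_0\subseteq S_1\subseteq S,\qquad S_0\subseteq S_2\subseteq S',\qquad \dim(S/S_0)+\dim(S'/S_0)=\delta .
\end{align}
Let $B_\delta$ send a chain to its middle member if the dimensions of its outer members differ by at most $\delta$, and to zero otherwise. Every chain appearing in $A_\delta\ket S$ meets this condition, and $\pi_L$ preserves it.

A term survives $\pi_L$ exactly when $\ker L\subseteq S_2$ and $S_1+S'\subseteq\dom L$. Fix $S_0$ and $S'\subseteq\dom L$. The sum of $\mu(S_0,S_1)$ over $S_0\subseteq S_1\subseteq S\cap\dom L$ is the indicator of $S_0=S\cap\dom L$. The sum of $\mu(S_2,S')$ over $S_0+\ker L\subseteq S_2\subseteq S'$ is the indicator of $S'=S_0+\ker L$. This one pair $(S_0,S')$ satisfies $S'\subseteq\dom L$, $L(S')=L(S)$, and $\dim(S/S_0)+\dim(S'/S_0)=\delta_L(S)$. Therefore
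\begin{align}\label{eq:factorization}
  \tau_L(z)=\sum_{\delta\ge0}z^\delta B_\delta\pi_LA_\delta ,
\end{align}
where $A_\delta$ and $B_\delta$ do not depend on $L$.

In each term of $A_\delta$, the five subspaces $S,S_1,S_0,S_2,S'$ lie on a walk of length $\delta$, and the coefficient has modulus at most $q^{N\delta/2}$. So the absolute column sums of $A_\delta$ are at most $q^{9N\delta/2}$, and its absolute row sums are at most $q^{7N\delta/2}$. The Schur test gives $\|A_\delta\|\le q^{4N\delta}$. Each column of $B_\delta$ has at most one entry $1$ and each row has at most $q^{2N\delta}$, so $\|B_\delta\|\le q^{N\delta}$. By \eqref{eq:flags} and \eqref{eq:factorization},
\begin{equation*}
  \|X(z)-X(0)\|\le\sum_{\delta\ge1}\bigl(q^{5N}|z|\bigr)^\delta\|X(0)\|\le\eta\|X(0)\|.\qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{cor:transfer}
Suppose $n\ge12N$ and $\|X^E\|\le1$. Then $\|X(z)\|\le1+5\eta$ whenever $|z|\le q^{-6N}$, and $\|X^V\|\le1+5\eta$ whenever $\dim V\ge12N$.
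\end{corollary}

\begin{proof}
Let $\dim V\ge12N$, so that $z_V\le q^{-6N}$. The entries of $J_V^\dagger J_V$ are $z_V^{d(S,S')}$, and hence
\begin{align}\label{eq:gram}
  \|J_V^\dagger J_V-I\|\le\sum_{\delta\ge1}(q^Nz_V)^\delta\le\eta .
\end{align}
By \eqref{eq:intertwine}, the $*$-algebra spanned by the $T_L^V\otimes I$ preserves the range of $J_V$. It acts faithfully there, because the range contains a maximally entangled state (take $S$ to be the diagonal). A faithful $*$-representation is completely isometric, so restricting $X^V\otimes I$ to this range, tensored with $\mathcal Z$, does not change its norm. The restriction is conjugate to $X(z_V)$ by $J_V$. Thus $\|X^V\|$ and $\|X(z_V)\|$ agree up to a factor $\kappa=\sqrt{(1+\eta)/(1-\eta)}$.

Taking $V=E$ and applying Lemma~\ref{lem:stability} gives $\|X(0)\|\le\kappa/(1-\eta)$. Applying the lemma again gives $\|X(z)\|\le\kappa^3$, and then $\|X^V\|\le\kappa^4\le1+5\eta$.
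\end{proof}

\subsection{Extending the acceptance probability}

Corollary~\ref{cor:transfer} lets us run the algorithm on any large module. The resulting function can have exponents of order $t^2$, so we truncate it.

\begin{theorem}\label{thm:extension}
Consider a $t$-query quantum algorithm for $n\times n$ matrices, where $t\ge1$ and $n\ge K$ for $K$ as in \eqref{eq:parameters}. There is a function $F\in\mathcal P_K$ such that
\begin{enumerate}[nosep]
\item $|F(V)|\le2$ for every module $V$ with $\dim V\ge K$, and
\item $|F(V_M)-P(M)|\le10^{-3}$ for every $M\in\F^{n\times n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a module $V$, let $O_V\ket{x,y}=\ket{x,y+\xi x}$ and
\begin{align}
  \psi(V)=X_t^VO_VX_{t-1}^V\cdots O_VX_0^V\ket0\ket\zeta .
\end{align}
Then $\|\psi(V_M)\|^2=P(M)$. By Corollary~\ref{cor:transfer}, $\|\psi(V)\|\le(1+5\eta)^{t+1}\le1.01$ when $\dim V\ge K$.

We postpone the queries using postselected teleportation. Divide the last $\ell=4t+6$ coordinates of $\F^N$ into blocks $\alpha_1,\beta_1,\ldots,\alpha_t,\beta_t$ of two coordinates each, and six unused coordinates. Let $S_{\mathrm{in}}$ be the subspace on which $\alpha_i=\beta_i$ for all $i$ and all other coordinates vanish. Let $\sigma_i$ exchange the two query coordinates with $\alpha_i$. It acts unitarily on $\mathcal S$ and on $\CC[V^N]$, and $J_V$ intertwines these actions. Define
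\begin{align}
  \Phi(z)&=X_t(z)\sigma_tX_{t-1}(z)\cdots\sigma_1X_0(z)\ket{S_{\mathrm{in}}}\ket\zeta=\sum_{j\ge0}z^j\Phi_j,\\
  \Gamma_V&=|V|^t\,\bra0_{\mathrm{unused}}\otimes\bigotimes_{i=1}^t\sum_{x,y\in V}\bra{x,y}_{\alpha_i}\bra{x,y+\xi x}_{\beta_i}.
\end{align}
After the swap $\sigma_i$, the register $\alpha_i$ holds the input to the $i$th query, and the query registers are maximally entangled with $\beta_i$. Applying the $i$th sum in $\Gamma_V$ therefore implements $|V|^{-1}O_V$. With \eqref{eq:intertwine}, this shows that for every module $V$,
\begin{align}
  \psi(V)=\Gamma_VJ_V\Phi(z_V),\qquad\|\Gamma_V\|=|V|^{2t}.
\end{align}

Let $\tilde\psi(V)=\Gamma_VJ_V\sum_{j\le N}z_V^j\Phi_j$ and $F(V)=\|\tilde\psi(V)\|^2$. Corollary~\ref{cor:transfer} gives $\|\Phi(z)\|\le1.01$ on the disk $|z|\le q^{-6N}$, so $\|\Phi_j\|\le1.01\,q^{6Nj}$ by Cauchy's estimate. If $\dim V\ge K=24N$, then $q^{6N}z_V\le|V|^{-1/4}$, and \eqref{eq:gram} gives
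\begin{align}
  \|\psi(V)-\tilde\psi(V)\|\le1.01\sqrt{1+\eta}\;|V|^{2t}\sum_{j>N}|V|^{-j/4}\le2|V|^{2t-N/4}=2|V|^{-3}.
\end{align}
Both numbered claims follow.

It remains to show that $F\in\mathcal P_K$. Expand every $X_i(z)$ as a sum over relations. A sequence $L_0,\ldots,L_t$ contributes to $\Phi(z)$ a single term $z^j\ket S$, tensored with a fixed vector of $\mathcal Z$. The teleportation identity holds for each sequence separately:
\begin{align}\label{eq:path}
  z_V^j\,\Gamma_VJ_V\ket S=T_{L_t}^VO_V\cdots O_VT_{L_0}^V\ket0 .
\end{align}
The right side has norm at most $1$ for every module $V$. The function $F$ is a linear combination, with coefficients independent of $V$, of inner products of two such vectors with $j,j'\le N$.

By the left side of \eqref{eq:path}, each inner product equals $z_V^{\,j+j'+\dim S+\dim S'-4t}$ times the number of solutions in $V^{2N}$ of a fixed homogeneous linear system over $\Lambda$. The system has $2t$ equations of degree one in $\xi$, one for each query in each of the two vectors. All its other equations have coefficients in $\F$. Every minor of the system thus has degree at most $2t$. By the Smith normal form, the number of solutions is $|V|^b\hom(C,V)$ for a fixed integer $b\ge0$ and a fixed module $C$ with $\dim C\le2t$. So the inner product is a monomial $m_{C,e}$ with $e\in\frac12\Z$ and $e\le2N$. Since it is at most $1$ on all modules, $e\ge\gen C$.
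\end{proof}

\section{Similarity-invariant problems}\label{sec:similarity}

We now show that a function $F$ as in Theorem~\ref{thm:extension} is nearly determined by the dimension and the $O(K)$-prefix of its argument. Fix an expansion of $F$ in monomials and write $F=\sum_eF_e$, where $F_e$ collects the terms of exponent $e$. We treat large exponents in Section~\ref{sec:large} and small exponents in Section~\ref{sec:small}.

\subsection{Large exponents}\label{sec:large}

\begin{lemma}\label{lem:large}
Let $K\ge480$, and suppose $F\in\mathcal P_K$ satisfies $|F(V)|\le2$ whenever $\dim V\ge K$. If $r\ge1$ is an integer and $a_r(V)\ge13K$, then $\sum_{e\ge r}|F_e(V)|\le10^{-3}$.
\end{lemma}

\begin{proof}
We first bound $F_e$ on an arbitrary module $U$. For $u\in\{K,\ldots,3K\}$, choose an irreducible polynomial $p_u$ of degree $2u$. A module of dimension at most $K$ has no nonzero homomorphism to $\Lambda/p_u$, so
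\begin{align}
  F(U\oplus\Lambda/p_u)=\sum_eF_e(U)\,q^{-2ue}=\sum_eF_e(U)\,q^{-6Ke}\bigl(q^{3K-u}\bigr)^{2e}.
\end{align}
This is a polynomial of degree at most $2K$ in $q^{3K-u}$, and it has modulus at most $2$ at $1,q,\ldots,q^{2K}$. Lemma~\ref{lem:interpolation} gives
\begin{align}\label{eq:crude}
  |F_e(U)|\le200\,q^{6Ke}\qquad\text{for every module }U.
\end{align}

Now fix $e\ge r$. The function $H(U)=|U|^eF_e(U)$ is a linear combination of counts $\hom(C,U)$ with $\dim C\le K$ and $\gen C\le e$. Sorting homomorphisms by their images gives
\begin{align}
  H(U)=\sum_{D\subseteq U}\beta(D),
\end{align}
where the sum is over submodules. The coefficient $\beta(D)$ depends only on the isomorphism class of $D$, and it vanishes unless $\dim D\le K$ and $\gen D\le e$.

For such a $D$, M\"obius inversion gives $\beta(D)=\sum_{D'\subseteq D}\mu(D',D)H(D')$. Each $D'$ has at most $e$ generators, so there are at most $|D|^e\le q^{Ke}$ terms. Each quotient $D/D'$ also has at most $e$ generators, so $|\mu(D',D)|\le q^{Ke}$. By \eqref{eq:crude}, $|H(D')|\le200\,q^{7Ke}$. Hence $|\beta(D)|\le200\,q^{9Ke}$.

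The module $V$ has at most $\hom(D,V)$ submodules isomorphic to $D$. Since $e\ge h_{p,b}(D)$, replacing $h_{p,b}(V)$ by $\min\{h_{p,b}(V),r\}$ can only increase the product in \eqref{eq:monomial}. Thus
\begin{align}
  |V|^{-e}\hom(D,V)\le q^{-e\,a_r(V)+r\dim D}\le q^{-12Ke}.
\end{align}
There are $2^{d-1}q^d$ lists of nonconstant monic polynomials of total degree $d\ge1$, so there are at most $(2q)^K\le q^{2Ke}$ isomorphism classes of modules of dimension at most $K$. Multiplying these three bounds gives $|F_e(V)|\le200\,q^{-Ke}$. The sum over $e\ge r$ is at most $400\,q^{-K}\le10^{-3}$.
\end{proof}

\subsection{Small exponents}\label{sec:small}

The next lemma compares modules of different dimensions. This is where the transfer in Section~\ref{sec:transfer} is essential to our argument.

\begin{lemma}\label{lem:small}
Let $r\ge1$ be an integer. Let $\Psi$ be a linear combination of monomials $m_{C,e}$ with $e\in\frac12\Z$ and $\gen C\le e<r$, and suppose $|\Psi|\le B$ on all modules. Let $W=\bigoplus_{i=1}^{64r}\Lambda/g_i$, where every $g_i$ is a nonzero multiple of a monic polynomial $f$. Then for any modules $Y,Y'$ annihilated by $f$,
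\begin{align}
  |\Psi(W\oplus Y)-\Psi(W\oplus Y')|\le10^{-3}B .
\end{align}
\end{lemma}

\begin{proof}
Factor $f=p_1^{b_1}\cdots p_s^{b_s}$ with distinct irreducibles $p_i$. Let $\Psi_0=\Psi$, and define
\begin{align}
  \Psi_i(U)=\lim_{k\to\infty}\Psi_{i-1}\bigl(U\oplus(\Lambda/p_i^{b_i})^k\bigr).
\end{align}
By \eqref{eq:monomial}, this limit keeps the terms of $\Psi_{i-1}$ with $h_{p_i,b_i}(C)=e$ and removes the others. Clearly $|\Psi_i|\le B$ on all modules. The monomials remaining in $\Psi_s$ equal $1$ on every module annihilated by $f$, so $\Psi_s(W\oplus Y)=\Psi_s(W\oplus Y')$.

Fix $i$, and write $p=p_i$, $\Theta=\Psi_{i-1}-\Psi_i$, and $U=W\oplus Y$. Then $|\Theta|\le2B$ on all modules. We show that $\Theta(U)$ is much smaller. The module $W$ has $64r$ primary summands $\Lambda/p^b$ with $b\ge b_i$. Sort them by increasing $b$ and form $2r-1$ consecutive groups of $32$. For $I\subseteq\{1,\ldots,2r-1\}$, obtain $U_I$ from $U$ by replacing $\Lambda/p^b$ with $\Lambda/p^{b-1}$ for every summand in a group indexed by $I$. We claim that
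\begin{align}\label{eq:cancel}
  \sum_I\Bigl(\prod_{j\in I}\bigl(-|p|^{-16j}\bigr)\Bigr)\Theta(U_I)=0 .
\end{align}

It suffices to check this for each monomial $m_{C,e}$ of $\Theta$. Replacing $\Lambda/p^b$ with $\Lambda/p^{b-1}$ multiplies the monomial by $|p|^{\epsilon(b)}$, where $\epsilon(b)=e-h_{p,b}(C)$. So for this monomial, the sum in \eqref{eq:cancel} is
\begin{align}\label{eq:product}
  m_{C,e}(U)\prod_{j=1}^{2r-1}\bigl(1-|p|^{\epsilon_j-16j}\bigr),
\end{align}
where $\epsilon_j$ is the sum of $\epsilon(b)$ over the summands in group $j$. The function $\epsilon$ is nondecreasing. Since the monomial was removed at step $i$, we have $\epsilon(b)\in\{\frac12,1,\ldots,r-\frac12\}$ for $b\ge b_i$.

There must be a group $j$ on which $\epsilon$ is identically $j/2$. Suppose not. All values on group $1$ are at least $1/2$. If all values on group $j$ are at least $j/2$, then the last one is at least $(j+1)/2$, and so are all later values. By induction, the last value on group $2r-1$ is at least $r$, a contradiction. For this group $\epsilon_j=16j$, so \eqref{eq:product} vanishes. This proves \eqref{eq:cancel}.

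Isolating the term $I=\emptyset$ gives
\begin{align}
  |\Theta(U)|\le2B\Bigl(\prod_{j\ge1}\bigl(1+|p|^{-16j}\bigr)-1\Bigr)\le4B|p|^{-16}.
\end{align}
There are at most $q^d$ monic irreducibles of degree $d$, so summing over $i$ yields $|\Psi(U)-\Psi_s(U)|\le4B\sum_{d\ge1}q^{-15d}\le2^{-12}B$. The same bound holds for $W\oplus Y'$, and the lemma follows.
\end{proof}

\subsection{The quantum lower bound}

\begin{theorem}\label{thm:indistinguishable}
Let $t\ge1$, and suppose $M,M'\in\F_q^{n\times n}$ have the same $(10^6t)$-prefix. For any $t$-query quantum algorithm, the output distributions on a uniformly random conjugate of $M$ and on a uniformly random conjugate of $M'$ are within total variation distance $1/100$.
\end{theorem}

\begin{proof}
Any set of outputs can be declared accepting, so it suffices to show $|P(M)-P(M')|\le1/100$. Put $k=10^6t$, $V=V_M$, and $V'=V_{M'}$. If $n\le k$, the matrices are similar and there is nothing to prove. Otherwise $n>k\ge1690K$, since $K\le480t$. Let $F$ be given by Theorem~\ref{thm:extension}, and write $F_{<r}=\sum_{e<r}F_e$.

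First suppose that $a_1(V)$ and $a_1(V')$ are both at least $13K$. Monomials of exponent less than $1$ have $C=0$, so they depend only on the dimension. Hence $F_{<1}(V)=F_{<1}(V')$. Theorem~\ref{thm:extension} and Lemma~\ref{lem:large} with $r=1$ give $|P(M)-P(M')|\le4\cdot10^{-3}$.

Otherwise, we may assume $a_1(V)<13K$. Let $r$ be least with $a_r(V)\ge13K$. The degrees of the invariant factors are nonincreasing, so $a_r(V)<26K$ and
\begin{align}
  a_{65r}(V)\le65\,a_r(V)<1690K\le k<n .
\end{align}
Thus the first $65r$ invariant factors of $V$ are nonconstant and belong to its $k$-prefix. They are therefore also the first $65r$ invariant factors of $V'$. We can write
\begin{align}
  V\cong W_0\oplus W\oplus Y,\quad V'\cong W_0\oplus W\oplus Y',\quad
  W_0=\bigoplus_{i=1}^{r}\Lambda/f_i,\quad W=\bigoplus_{i=r+1}^{65r}\Lambda/f_i,
\end{align}
where $f_{65r}$ annihilates $Y$ and $Y'$.

Define $\Psi(U)=F_{<r}(W_0\oplus U)$. Since monomials are multiplicative, $\Psi$ is a combination of monomials $m_{C,e}$ with $\gen C\le e<r$. For every module $U$ we have $a_r(W_0\oplus U)\ge a_r(W_0)\ge13K$, so Lemma~\ref{lem:large} gives $|\Psi(U)-F(W_0\oplus U)|\le10^{-3}$. In particular, $|\Psi|\le3$ on all modules. Lemma~\ref{lem:small} now gives $|\Psi(W\oplus Y)-\Psi(W\oplus Y')|\le3\cdot10^{-3}$. Adding the errors, $|P(M)-P(M')|\le7\cdot10^{-3}$.
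\end{proof}

\subsection{A matching classical algorithm}

The upper bound uses the familiar fact that a few extra random vectors suffice to capture the leading invariant factors, even over a small field; see \cite{Ebe00,BGL03} for closely related analyses. We include a proof to account for the queries.

\begin{lemma}\label{lem:krylov}
For every $k\ge1$, there is a classical algorithm that makes at most $7k$ queries and outputs the $k$-prefix of $M$ with probability at least $14/15$.
\end{lemma}

\begin{proof}
Sample independent uniform vectors $v_1,\ldots,v_{k+6}$, and let $W_s$ be the submodule of $V=V_M$ generated by $v_1,\ldots,v_s$. For $s=1,2,\ldots$ in turn, query $v_s,Mv_s,M^2v_s,\ldots$ until the next vector lies in the span of all vectors queried so far. This determines $W_s$ and the action of $M$ on it with $\dim W_s$ queries in total. Stop before exceeding $7k$ queries, and let $s$ be the number of completed stages. If $s\le5$, output the empty list. Otherwise output the $k$-prefix of $W_s$.

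Let $j\le k$ be the length of the $k$-prefix of $V$, and consider the quotient $\bar V=\bigoplus_{i\le j+1}\Lambda/f_i$ of $V$. For each irreducible $p$, the space $\bar V/p\bar V$ has dimension at most $j+1$ over $\Lambda/p$. By a union bound over its hyperplanes, the images of $v_1,\ldots,v_{j+6}$ fail to span it with probability at most $|p|^{-5}$. Since $\sum_p|p|^{-5}\le\sum_{d\ge1}q^{-4d}\le1/15$, the module $W_{j+6}$ surjects onto $\bar V$ with probability at least $14/15$. In that event, every module between $W_{j+6}$ and $V$ has the same first $j+1$ invariant factors as $V$, and hence the same $k$-prefix.

Assume this event occurs. If $j=0$, the output is correct whether $s\le5$ or $s\ge6$. If $j\ge1$, then $\dim W_{j+6}\le a_{j+6}(V)\le a_j(V)+6\deg f_1\le7k$. So $s\ge j+6$, and again the output is correct.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{thm:main}
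For every finite field $\F_q$, every $n$, and every total or partial similarity-invariant problem $\varphi$ on $\F_q^{n\times n}$,
\begin{align}
  10^{-6}\,\Delta(\varphi)\le\Qc(\varphi)\le\Rc(\varphi)\le7\,\Delta(\varphi).
\end{align}
\end{theorem}

\begin{proof}
If $\varphi$ is constant, all the quantities vanish. Otherwise $t=\Qc(\varphi)\ge1$. On two similarity classes with different answers, the output distributions of a bounded-error algorithm are at distance at least $1/3$. By Theorem~\ref{thm:indistinguishable}, such classes have different $(10^6t)$-prefixes, so $\Delta(\varphi)\le10^6t$. The upper bound is Lemma~\ref{lem:krylov} with $k=\Delta(\varphi)$.
\end{proof}

\subsection{Applications}

Theorem~\ref{thm:indistinguishable} does not assume that the algorithm computes a function. It therefore gives a general simulation.

\begin{corollary}\label{cor:simulation}
For every $t$-query quantum algorithm on $\F_q^{n\times n}$, there is an $O(t)$-query classical algorithm whose output on each $M$ is within total variation distance $1/10$ of the quantum algorithm's output on a uniformly random conjugate of $M$.
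\end{corollary}

\begin{proof}
Assume $t\ge1$, and run Lemma~\ref{lem:krylov} with $k=10^6t$. Choose any $n\times n$ matrix $M'$ with the reported prefix, if one exists. Simulate the quantum algorithm on a random conjugate of $M'$, which requires no queries (we place no bound on running time). The error is at most $1/15+1/100<1/10$.
\end{proof}

\begin{corollary}\label{cor:examples}
The problems in Table~\ref{tab:main} have the stated values of $\Delta$.
\end{corollary}

\begin{proof}
The $n$-prefix determines the similarity class, so $\Delta\le n$ always. The $k$-prefix either contains the minimal polynomial or shows that its degree exceeds $k$. This gives the remaining upper bounds, because that degree is at most $r+1$ if $\rank M\le r$, at most $d$ if $M^d=0$, and at most $q$ if $M$ is diagonalizable.

For the first five lower bounds, note that $\Delta\ge k$ if two inputs with different answers both have minimal polynomials of degree at least $k$. For functions of the characteristic polynomial, use two companion matrices. For rank, use an invertible $n\times n$ companion matrix and an invertible $r\times r$ companion matrix padded with zeros. For the next two rows, use minimal polynomials $\xi^d$ and $(\xi-1)^d$. For diagonalizability, use a diagonal matrix with $\min\{n,q\}$ distinct eigenvalues and an $n\times n$ Jordan block.

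Finally, let $r=\lfloor n/2\rfloor$. For projections of ranks $r-1$ and $r$, the first $r-1$ invariant factors all equal $\xi(\xi-1)$. Their $(2r-2)$-prefixes agree, so $\Delta\ge2r-1\ge n-2$.
\end{proof}

The lower bound also applies to vector outputs that can be checked with a query. For linear systems, it shows that the number of products used by Wiedemann's method \cite{Wie86} has the optimal order on every similarity class.

\begin{corollary}\label{cor:systems}
Let $M\in\F_q^{n\times n}$ be invertible, with minimal polynomial of degree $d$. Suppose a quantum algorithm, given any $b$ and query access to any matrix $A$ similar to $M$, outputs $A^{-1}b$ with probability at least $2/3$. Then it makes at least $10^{-6}d-1$ queries. Classically, $d-1$ queries suffice.
\end{corollary}

\begin{proof}
For the upper bound, $A^{-1}$ is a known polynomial in $A$ of degree $d-1$. For the lower bound, run a $t$-query solver on a uniformly random $b$, and use one more query to accept exactly when its output $x$ satisfies $Ax=b$. This accepts conjugates of $M$ with probability at least $2/3$. It accepts conjugates of the $n\times n$ nilpotent Jordan block with probability at most $1/q\le1/2$, since $b$ must lie in the image. If $10^6(t+1)<d$, both matrices have empty $10^6(t+1)$-prefixes, contradicting Theorem~\ref{thm:indistinguishable}.
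\end{proof}

\section{A speedup under orthogonal symmetry}\label{sec:orthogonal}

In this section $q$ is odd. Define the total function $\mathrm{Even}_n$ on $\F^{n\times n}$ to be $1$ if $M=M^\top=M^2$ and $\rank M$ is even, and $0$ otherwise. It is invariant under conjugation by matrices $g$ with $g^\top g=I$.

\subsection{The quantum algorithm}

The algorithm turns the sign of a quadratic Gauss sum into a relative phase. Using the Fourier transform to expose the phase of a Gauss sum is an idea of van Dam and Seroussi \cite{vDS02}. Here the sum is $n$-dimensional, and the point is that both the quadratic form and its inverse are available from single queries.

\begin{lemma}\label{lem:parity}
For odd $q$, under the promise $M=M^\top=M^2$, two quantum queries determine the parity of $\rank M$ with certainty.
\end{lemma}

\begin{proof}
Let $\chi$ be the quadratic character of $\F$, and let $\gamma=q^{-1/2}\sum_{u\in\F}\omega(u^2/2)$, which has modulus $1$. For an invertible symmetric matrix $B$, completing the square and diagonalizing give the standard identity
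\begin{align}
  q^{-n/2}\sum_{x\in E}\omega\bigl(\tfrac12x^\top Bx+x^\top y\bigr)=\chi(\det B)\,\gamma^n\,\omega\bigl(-\tfrac12y^\top B^{-1}y\bigr).
\end{align}
Let $\ket+$ be the uniform superposition over $E$. Define $\mathcal F\ket x=q^{-n/2}\sum_y\omega(x^\top y)\ket y$ and $D_B\ket x=\omega(\frac12x^\top Bx)\ket x$. The identity says that
\begin{align}\label{eq:gauss}
  D_{B^{-1}}\,\mathcal F\,D_B\ket+=\chi(\det B)\,\gamma^n\ket+ .
\end{align}

Fix a nonsquare $\nu\in\F$. For $c\in\{0,1\}$, let $B_c=I+c(\nu-1)M$. Since $M^2=M$, we have $B_c^{-1}=I+c(\nu^{-1}-1)M$ and $\chi(\det B_c)=(-1)^{c\rank M}$. With $c$ held in a control qubit, each of $D_{B_c}$ and $D_{B_c^{-1}}$ costs one query. To implement it, compute $y=\frac12c(\nu^{\pm1}-1)x$, apply a phase query to $\ket{x,y}$, uncompute $y$, and apply the known phase $\omega(\frac12x^\top x)$.

Start the control qubit in $(\ket0+\ket1)/\sqrt2$. By \eqref{eq:gauss}, it ends in $(\ket0+(-1)^{\rank M}\ket1)/\sqrt2$, up to a global phase. Measuring in the Hadamard basis gives the parity.
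\end{proof}

\subsection{The classical lower bound}

\begin{lemma}\label{lem:classical}
For odd $q$ and all sufficiently large $n$, a bounded-error classical algorithm for the parity of $\rank M$ under the promise $M=M^\top=M^2$ needs more than $n/20$ queries, even if it can query both $M$ and $M^\top$.
\end{lemma}

\begin{proof}
All $o(1)$ terms below are uniform in $q$. We use the following count. In an $m$-dimensional space with a nondegenerate symmetric bilinear form, fix an affine subspace of codimension $i$ and an affine function $\lambda$. The number of points $y$ of the subspace with $\langle y,y\rangle=\lambda(y)$ is
\begin{align}\label{eq:quadric}
  q^{m-i-1}(1+\theta),\qquad|\theta|\le q^{1+i-m/2}.
\end{align}
Indeed, the form has rank at least $m-2i$ on the direction space. When the indicator of the equation is expanded in additive characters, each nontrivial character sum therefore has modulus at most $q^{m-i}q^{-(m-2i)/2}$.

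Now suppose $m\ge n/2-1$ and $k\le n/10$. Choose $k$ vectors one at a time, applying \eqref{eq:quadric} at each step and excluding the span of the earlier vectors. This shows that the number of linearly independent $k$-tuples with any prescribed symmetric Gram matrix is
\begin{align}\label{eq:tuples}
  (1+o(1))\,q^{mk-k(k+1)/2}.
\end{align}

Let $r\in\{\lfloor n/2\rfloor,\lfloor n/2\rfloor+1\}$. Let $U_1$ be the span of the first $r$ coordinate vectors, and $U_0=U_1^\perp$. For a uniformly random orthogonal matrix $g$, let $M$ be the projection onto $gU_1$ along $gU_0$. Then $M$ is symmetric, so queries to $M^\top$ add nothing.

Fix a deterministic algorithm making $t=\lfloor n/20\rfloor$ queries $x_1,\ldots,x_t$, with answers $y_1,\ldots,y_t$. After $i$ queries, $M$ is known on $Z_i=\mathrm{span}\{x_j,y_j:j\le i\}$, because $My_j=y_j$. We may therefore assume that $x_{i+1}\notin Z_i$ on every branch of the decision tree. Call a sequence of answers \emph{regular} if the $2t$ vectors $y_j$ and $x_j-y_j$ are linearly independent and $y_j^\top(x_k-y_k)=0$ for all $j,k$.

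A regular sequence occurs exactly when $g^{-1}y_j\in U_1$ and $g^{-1}(x_j-y_j)\in U_0$ for all $j$. By Witt's extension theorem, the image of these $2t$ vectors under $g^{-1}$ is uniform among the independent tuples with the same Gram matrix. By \eqref{eq:tuples}, the sequence has probability
\begin{align}
  (1+o(1))\,\frac{q^{rt-t(t+1)/2}\;q^{(n-r)t-t(t+1)/2}}{q^{2nt-t(2t+1)}}=(1+o(1))\,q^{t^2-nt}.
\end{align}

To extend a regular sequence of length $i$, the next answer $y$ must satisfy $2i$ independent affine equations and the equation $y^\top y=y^\top x_{i+1}$, and it must lie outside $Z_i+\F x_{i+1}$. By \eqref{eq:quadric}, the number of regular sequences of length $t$ is $(1+o(1))\prod_{i<t}q^{n-2i-1}=(1+o(1))\,q^{nt-t^2}$.

Thus for both values of $r$, the answers are within total variation distance $o(1)$ of the uniform distribution on regular sequences. The two values have opposite parity, so Yao's principle gives the claim.
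\end{proof}

It remains to remove the promise, which can be checked with random vectors as in Freivalds' test \cite{Fre77}.

\begin{theorem}\label{thm:separation}
Over every finite field of odd order, $\Qc(\mathrm{Even}_n)\le8$. Every bounded-error classical algorithm for $\mathrm{Even}_n$ makes $\Omega(n)$ queries, even with access to both $M$ and $M^\top$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:classical}. For the upper bound, choose uniform $u,v\in E$ and use three queries to test whether $u^\top Mv=v^\top Mu$ and $M(Mv)=Mv$. A symmetric projection always passes. Any other matrix fails with probability at least $(1-1/q)^2\ge4/9$. Run the test twice, and reject if either run fails. Otherwise, answer using Lemma~\ref{lem:parity}. This takes $8$ queries and errs with probability at most $(5/9)^2<1/3$.
\end{proof}

\end{document}
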